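# Storage Allocation in Trees: The Price of Contiguity Is Θ(log\* n)

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the allocation of contiguous portions of a resource to n requests, each given by a path in a tree and a demand. In a line, the height needed to serve all requests is at most three times the load, and it approaches the load when demands are small. We prove that in trees the worst-case ratio between height and load is Θ(log\* n). The upper bound is algorithmic and holds in every tree. The lower bound holds in binary trees with arbitrarily small demands. The worst-case ratio between the optima of the bandwidth allocation problem and the storage allocation problem (SAP), with uniform capacities, is Θ(log\* n) as well. Despite this gap, the minimum height can be approximated within a constant factor in polynomial time in every tree. In bounded degree trees we give quasi-polynomial time (2 + ε)-approximation algorithms for the minimum height and, using randomization, for SAP. For both problems a ratio of 2 − ε is NP-hard in general trees, and hard in binary trees under the Small-Set Expansion Hypothesis, even when all demands are below an arbitrarily small constant.

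**Keywords** Approximation algorithms · Storage allocation · Spectrum assignment · Trees · Hardness of approximation

## 1 Introduction

### 1.1 The Problems

An instance consists of a tree T and a set J of n *requests*. Request j has a path P_j in T with at least one edge, a *demand* d_j > 0 and a *weight* w(j) ≥ 0. Two requests *conflict* if their paths share an edge. The *load* of a set S ⊆ J on an edge is the total demand of the requests of S that use the edge. The largest such load is LOAD(S).

An *assignment* for S gives each j ∈ S an interval I_j = [h(j), h(j) + d_j) with h(j) ≥ 0, so that conflicting requests receive disjoint intervals. Its *height* is the largest upper endpoint. We write HEIGHT(S) for the minimum height. Clearly HEIGHT(S) ≥ LOAD(S).

The *dynamic storage allocation problem* (DSA) asks for an assignment for J of minimum height. In optical networks it is known as spectrum assignment. There are also two selection problems, in which every edge has capacity 1 and d_j ≤ 1. The *bandwidth allocation problem* (BAP) asks for a heaviest set S with LOAD(S) ≤ 1. The *storage allocation problem* (SAP) asks for a heaviest set S together with an assignment of height at most 1. An instance is *δ-narrow* if all demands are at most δ, and *δ-wide* if all demands exceed δ.

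The ratio HEIGHT/LOAD is the price of contiguity: the cost of giving each request one interval that stays fixed along its path. Our main goal is to determine this price in trees.

### 1.2 Related Work

In the line, contiguity is cheap. Gergov [10] proved that HEIGHT ≤ 3·LOAD. Buchsbaum et al. [6] proved that HEIGHT ≤ (1 + O((D/LOAD)^{1/7}))·LOAD, where D is the largest demand. BAP in the line has an approximation scheme [11], and SAP in the line has a (63/32 + ε)-approximation algorithm [15].

Our starting point is the work of Bar-Yehuda, Beder, Cohen and Rawitz [2]. They obtained ratio 2 + ε for BAP in bounded degree trees, where the ratio 5 for general trees [13] had been the best known. They also solved wide SAP instances exactly in bounded degree trees. For narrow SAP instances they used [6] to reduce SAP to BAP at a loss of 1 + ε. This last step is available only in the line, and so their (2 + ε)-approximation algorithm for SAP is confined to the line.

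Much less is known about contiguous allocation in trees. Grouping the demands by powers of two gives height O(log n)·LOAD. Pemmaraju et al. [16] gave an O(log n)-approximation algorithm for the closely related interval coloring problem in chordal graphs. Bermond and Moataz [5] obtained constant ratios in stars and, for special demand profiles, in binary trees. For arbitrary demands we know of no published sublogarithmic ratio for DSA in binary trees. Nor do we know of a published super-constant lower bound on HEIGHT/LOAD for paths in trees.

In *online* storage allocation a logarithmic loss is unavoidable. This was shown by Robson [20] for deterministic algorithms, and by Bender et al. [4], following Luby et al. [14], for randomized ones. These proofs use a few surviving small requests to block space against larger ones, and we borrow that idea. If requests were arbitrary subtrees, the online bounds would carry over by letting the tree branch over all futures. A path, however, follows a single branch and announces it in advance.

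### 1.3 Our Results

Let W be the ratio between the largest and the smallest demand.

**Theorem 1**

*(a) In every tree, an assignment of height O(log\* min{n, W})·LOAD(J) can be computed in deterministic polynomial time. The BAP optimum is at most O(log\* n) times the SAP optimum.*

*(b) For every δ > 0 and all sufficiently large n, there is a δ-narrow instance with at most n requests in a tree of maximum degree 3 such that LOAD(J) ≤ 1 and HEIGHT(J) = Ω(log\* n). Its BAP optimum is Ω(log\* n) times its SAP optimum. The hidden constants do not depend on δ.*

Thus the theorems of [6] and [10] and the reduction of [2] all fail in binary trees, by more than any constant factor. No algorithm whose output is compared only with the load can be shown to have a constant ratio. A constant ratio is nevertheless attainable.

**Theorem 2** *In every tree, an assignment of height at most 2·HEIGHT(J) + O(LOAD(J)) can be computed in deterministic polynomial time. In particular, DSA in trees has a constant factor approximation algorithm.*

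In bounded degree trees we reach the ratio that [2] obtained for the line, at the cost of quasi-polynomial running time. We also show that the factor 2 is a real barrier.

**Theorem 3** *Fix ε > 0 and Δ. In trees of maximum degree Δ, DSA has a deterministic (2 + ε)-approximation algorithm, and SAP has a randomized algorithm with expected ratio 2 + ε. Both run in quasi-polynomial time.*

**Theorem 4** *Fix ε, δ > 0. Approximating SAP within 2 − ε on δ-narrow instances is NP-hard in general trees. Under the Small-Set Expansion Hypothesis [17] it is NP-hard in trees of maximum degree 3. Both statements also hold for DSA with demands at most δ·LOAD(J).*

Suppose that the hypothesis holds and that NP has no randomized quasi-polynomial time algorithms. Then 2 is the exact quasi-polynomial time threshold of both problems for every fixed Δ ≥ 3. In the line, by contrast, the ratio for narrow instances tends to 1 with δ [2, 6]. We do not know whether ratio 2 + ε is attainable in polynomial time. The constants in Theorems 1 and 2 are large, and we have not optimized them.

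The iterated logarithm arises as follows. If no edge carries more than ω requests, then all requests with demand below LOAD/polylog(ω) fit together in height O(LOAD). No edge carries more than polylog(ω) of the remaining requests, so the step can be repeated. Conversely, when classes of demands are exponentially far apart, each class can be forced into a region of its own.

## 2 Preliminaries

This section fixes notation, recalls three known results and provides two partitioning tools.

### 2.1 Definitions and Notation

Logarithms are binary. We let log\* x be the number of times the logarithm must be applied to x to reach a value of at most 1, with the convention that it is at least 1. We write d(S) and w(S) for the total demand and weight of S, and |A| for the measure of a set A of heights. A *layer* is an interval of heights reserved for some set of requests. In a rooted tree, the *peak* of a request is its vertex nearest to the root.

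The *components* of a set of requests are the connected components of its conflict graph. They can be assigned independently within one layer.

We may delete unused edges, and suppress vertices of degree 2 at which no path ends. This changes neither conflicts nor loads, and each tree of the remaining forest can be treated separately. Every leaf is then an end of a path. Hence we may assume that the tree of a set of n requests has at most 4n vertices. We put

λ(n) = 2⌈log n⌉ + 6.

To *cut a list of requests into runs of size a*, we scan the list and close the current run as soon as its demand reaches a.

**Observation 1** *If all demands are at most D, then every run has demand less than a + D, and every run but the last has demand at least a. A stretch of consecutive requests of total demand x meets at most x/a + 2 runs.*

### 2.2 Lines, Stars and Wide Instances

**Lemma 1** ([10]) *In a line, an assignment of height at most 3·LOAD(J) can be computed in polynomial time.*

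**Lemma 2** (see [7]) *If all paths contain a vertex c, then an assignment of height at most 2·LOAD(J) can be computed in polynomial time.*

*Proof* Two requests conflict exactly when they share an edge at c. Regard height as time, and start a request whenever its one or two edges at c are free. Until a request is completed, at least one of these edges is busy. ∎

**Lemma 3** ([2]) *A δ-wide SAP instance in a tree of maximum degree Δ can be solved exactly in time n^{O(Δ/δ²)} times a polynomial in the input length.*

We need Lemma 3 for non-constant δ, and the argument of [2] applies unchanged. After all requests are pushed down as far as possible, each height is a sum of fewer than 1/δ demands. Each edge carries fewer than 1/δ selected requests. A dynamic program over the tree can therefore record, for each edge, these requests and their heights.

### 2.3 Two Partitioning Tools

The first tool is a standard variant of the Beck–Fiala theorem [3].

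**Lemma 4** *Let a_1, …, a_r be nonnegative vectors of ℓ₁-norm at most t, and let q be a positive integer. In time polynomial in the input and q, the vectors can be partitioned into q classes so that, in every coordinate p, each class has sum at most (Σ_i a_{ip})/q + 2t.*

*Proof* Start with x_{ic} = 1/q for every vector i and class c. Call a variable *floating* if it lies strictly between 0 and 1, and suppose that F > 0 variables float. We change only floating variables, and we preserve two kinds of sums.

The first is Σ_c x_{ic} = 1, for each i that has a floating variable. Such an i has at least two, so there are at most F/2 of these sums. The second is Σ_i a_{ip}x_{ic}, for each pair (p, c) in which the coefficients of the floating variables add up to more than 2t. These coefficients add up to at most tF over all pairs, so there are fewer than F/2 such pairs.

There are fewer constraints than floating variables. We can therefore move until another variable reaches 0 or 1, and repeat. Once a pair (p, c) is no longer preserved, its sum can grow by at most 2t in total. ∎

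The second tool is the usual centroid decomposition with bounded boundary.

**Lemma 5** *Let T have at most 4n vertices. In polynomial time J can be partitioned into groups J_c, one for each vertex c, so that all paths of J_c contain c and the following hold for every vertex u.*

*(i) At most λ(n) groups contain a request through u.*

*(ii) The requests through u that are not in J_u have total demand at most 3·LOAD(J).*

*Proof* We process subtrees Q recursively, starting with T. Choose a center c in Q, let J_c consist of the requests that lie in Q and contain c, and continue with the components of Q − c.

A *boundary edge* of Q is an edge with exactly one end in Q. If Q has at most two boundary edges, let c be a centroid of Q. The components then have at most three boundary edges each. If Q has three, let c be the median of their ends in Q. The components then have at most two each.

The size of the subtree is at least halved in every two steps. So u lies in at most 2 log(4n) + 2 ≤ λ(n) subtrees, which proves (i). Let Q_u be the subtree whose center is u. A request through u that is not in J_u contains an earlier center, which lies outside Q_u. It therefore uses one of the at most three boundary edges of Q_u. This proves (ii). ∎

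## 3 Lower Bound in Binary Trees

In this section we prove Theorem 1(b). We examine an assignment along a random branch of the tree. Whenever small requests are placed in an unused range of heights, there is some chance that one of them follows the branch for a very long time. As a result, small requests must nearly always be placed in ranges that older requests still touch. Larger requests cannot use those ranges.

### 3.1 The Instance

Let k ≥ 8 be an integer, and define

z_1 = k, z_i = z_{i−1}·4^{z_{i−1}} for 2 ≤ i ≤ k, s_i = 2^{−z_i}, Z = z_k.

Let T be the complete binary tree of depth Z. The *level* of an edge is the depth of its lower end. Divide the levels 1, …, Z into *windows* of k consecutive levels. The ith level of each window has *class* i. For each i, also divide the levels into *i-blocks* of z_i consecutive levels. An i-block consists of z_i/k windows.

Let e be an edge whose level t has class i, and let b be the last level of the i-block containing t. There are 2^{b−t} ≤ 2^{z_i−1} paths that begin with e and descend to level b. The *bundle* of e consists of 2^{z_i−1} requests, distributed equally among these paths. Each has demand s_i and weight 2^{−t}s_i. The set J is the union of all bundles.

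Every bundle has total demand 1/2. It puts load at most 2^{−r}/2 on an edge r levels below its first edge. Hence LOAD(J) < 1. Every level contributes weight 1/2, so w(J) = Z/2. All demands are at most 2^{−k}.

### 3.2 Analysis Along a Random Branch

**Lemma 6** *Let H be a positive integer. If S ⊆ J has an assignment of height at most H, then w(S) ≤ (4H/k)·w(J).*

*Proof* Fix such an assignment, and walk from the root to a leaf, choosing each child with probability 1/2. For a window, let e_1, …, e_k be the edges of the walk in that window. Let A_i be the union of the intervals of the requests of S in the bundle of e_i. These requests share an edge, so |A_i| is their total demand. An edge of level t is on the walk with probability 2^{−t}. Therefore

w(S) = Σ_{windows} E[ |A_1| + ⋯ + |A_k| ]. (1)

We show that the sets A_i of a window are nearly disjoint on average.

Fix i ≥ 2, and divide [0, H) into *cells* of length s_{i−1}/(4k). Call a cell *old* in a window if it meets the interval of a request of S that begins above the window and contains e_i. Let O_i be the union of the old cells. This set is determined by the walk up to e_i.

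A request that makes a cell old contains all of e_1, …, e_i. It thus conflicts with every request in the bundles of e_1, …, e_{i−1}. The interval of a request from these bundles contains no old cell, and so it meets at most two. These bundles have at most 2^{z_{i−1}} = 1/s_{i−1} requests altogether. Hence

|O_i ∩ (A_1 ∪ ⋯ ∪ A_{i−1})| ≤ 1/(2k). (2)

Next, fix an i-block and a cell σ. For a window of this block, let G be the event that the walk contains the whole path of some request of S that belongs to the bundle of e_i and whose interval meets σ.

Condition on the walk up to e_i. The requests in question have total demand at least |A_i ∩ σ|, so they form at least a 2|A_i ∩ σ| fraction of the bundle. The bundle is distributed equally among its paths, so they use at least that fraction of the paths. The conditional probability of G is therefore at least 2|A_i ∩ σ|.

If G occurs, then σ is old in every later window of the block. So the events "σ is not old and G occurs" are disjoint for different windows of the block. This gives

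Σ_{windows of the block} E[ |(A_i ∖ O_i) ∩ σ| ] ≤ 1/2.

There are 4kH·2^{z_{i−1}} cells, and each block has z_i/k windows. The average of E|A_i ∖ O_i| over all windows is thus at most

2k²H·2^{z_{i−1}} / z_i = 2k²H / (z_{i−1}2^{z_{i−1}}) ≤ 2kH/2^k ≤ H/(2k), (3)

where the last step uses k ≥ 8.

Finally, Σ_i |A_i| ≤ H + Σ_{i≥2} |A_i ∩ (A_1 ∪ ⋯ ∪ A_{i−1})|. By (2) and (3), the average term of (1) is at most H + 1/2 + H/2 ≤ 2H. There are Z/k windows, so w(S) ≤ 2HZ/k = (4H/k)·w(J). ∎

*Proof of Theorem 1(b)* The BAP optimum is w(J). Lemma 6 with H = 1 shows that the SAP optimum is at most 4w(J)/k. With S = J it shows that ⌈HEIGHT(J)⌉ ≥ k/4.

The instance has at most 4^Z requests. Since 4z_i ≤ 2^{4z_{i−1}}, we have log\*(4^Z) ≤ k + log\*(4k). Choose the largest k for which 4^Z ≤ n. Then k = Ω(log\* n), and 2^{−k} ≤ δ when n is large. ∎

Since W ≤ 2^Z in this instance, the dependence on W in Theorem 1(a) is also tight.

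## 4 Storage Allocation in General Trees

In this section we prove Theorems 1(a) and 2. We first handle demands below LOAD/λ(n)². We then show how to replace n by a polynomial in the number of requests per edge, and finally we iterate.

### 4.1 Algorithm for Very Narrow Instances

As in [6], we collect small requests into *boxes* of equal height. In a tree a box occupies the union of its paths, and we must keep the number of boxes through each vertex under control.

**Lemma 7** *Let q be a positive integer, and let R be a set of requests through a vertex c, with LOAD(R) ≤ L and demands at most L/q². In time polynomial in the input and q, R can be partitioned into at most q² boxes such that:*

*(i) every box has load at most 17L/q²;*

*(ii) for every vertex u ≠ c, at most q²·d(R_u)/L + 4q boxes contain a request of R_u, where R_u is the set of requests of R through u.*

*Proof* The load of a subset of R is attained on an edge at c. We represent a subset by its vector of loads on these edges. The ℓ₁-norm of this vector is at most twice the demand of the subset. Order the vertices by a depth-first search from c. Name the two ends of each path *first* and *second* arbitrarily.

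Sort R by first ends and cut it into runs of size L/q. Their vectors have norm at most 4L/q. By Lemma 4, the runs can be distributed among q *bands*, each of load at most L/q + 8L/q = 9L/q.

Sort each band by second ends and cut it into runs of size L/q². By Lemma 4, these runs can be distributed among q boxes, each of load at most 9L/q² + 8L/q². This proves (i).

Root the tree at c. A request is in R_u exactly when one of its ends lies in the subtree of u, and at most one end does. The vertices of this subtree are consecutive in our order. Let x_1 and x_2 be the total demands of the requests whose first end, respectively second end, lies there.

By Observation 1, the requests of the first kind meet at most qx_1/L + 2 bands, and hence at most q²x_1/L + 2q boxes. The requests of the second kind are consecutive within each band. Summing over the q bands, they meet at most q²x_2/L + 2q boxes. Since x_1 + x_2 = d(R_u), part (ii) follows. ∎

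**Lemma 8** *Suppose that J has at most n requests, LOAD(J) ≤ L, and all demands are at most L/λ(n)². Then an assignment of height at most 272L can be computed in polynomial time.*

*Proof* Let q = λ(n). Form the groups of Lemma 5 and apply Lemma 7 to each group. The paths of a box have a common vertex, so their union is a subtree.

A vertex u lies in at most q² boxes of J_u. By Lemmas 5 and 7(ii), it lies in at most 3q² + 4q·λ(n) = 7q² boxes of other groups.

Root T, and color the boxes greedily in order of the depth of their top vertices, so that boxes sharing a vertex get different colors. Every earlier box that meets the current box contains its top vertex. Hence 8q² colors suffice. Give each color a layer of height 34L/q². By Lemmas 2 and 7(i), each box fits in its layer. ∎

### 4.2 Reduction to Small Instances

The next lemma cuts the tree into generations and treats odd and even generations separately, in the spirit of Baker [1]. What remains are stars, lines and small instances.

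**Lemma 9** *Suppose that every edge is used by at most ω requests of J. In polynomial time we can partition J into sets S_0, S_1, S_2 and compute an assignment for S_0 of height at most 16·LOAD(J), so that every component of S_1 and of S_2 has at most 3ω² requests.*

*Proof* Let L = LOAD(J), and root T. For a vertex v other than the root, let C(v) consist of v and of all descendants of v that lie on a request using the parent edge of v. This set is a union of at most ω paths descending from v.

We partition the vertices into subtrees called *cores*. The root alone is the core of generation 0. Whenever v is outside a core C but its parent is inside, C(v) is a core of the next generation, and we call it a child of C.

Each request *belongs* to the core containing its peak. If the request leaves this core along the parent edge of v, then it stays in C(v) from there on. So it lies within its own core and the children of that core. Consequently, requests belonging to different cores whose generations have the same parity are vertex-disjoint.

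Fix a core C. The *trace* of a request belonging to C is the part of its path inside C. If two such requests share a vertex x, then both contain the vertex of C nearest to x. Thus conflicting requests have traces with a common vertex. Call a vertex *branching* if its degree within C is at least 3. There are three kinds of requests.

1. *The trace is a single vertex.* Two such requests conflict only if they have the same trace. By Lemma 2, all of them fit in height 2L.

2. *The trace has an edge but no branching vertex.* Deleting the branching vertices from C leaves disjoint lines, in which the traces are intervals of vertices. A trace through a vertex uses one of the at most two edges of C at that vertex. So the traces through any vertex have total demand at most 2L. Regard each vertex as a unit of time. By Lemma 1, these requests fit in height 6L.

3. *The trace has an edge and a branching vertex.* It then contains an edge of C incident to a branching vertex. The tree C has at most ω + 1 leaves. The sum of deg − 2 over its branching vertices is therefore at most ω − 1, and the sum of their degrees is at most 3ω. Hence there are at most 3ω² such requests.

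Let S_0 consist of all requests of the first two kinds. They need height 8L for each parity. Let S_1 and S_2 consist of the requests of the third kind in odd and even generations, respectively. ∎

### 4.3 Iterative Allocation in Layers

Put φ(ω) = λ(3ω²)², so that φ(ω) = O(log² ω). Algorithm Peel receives a bound ω_0 on the number of requests per edge, and a number r of rounds.

**Algorithm 1:** Peel(J, ω_0, r)

1. L ← LOAD(J)
2. **for** i = 1 **to** r **do**
   - ω_i ← φ(ω_{i−1})
   - S ← {j ∈ J : d_j ≤ L/ω_i}, and J ← J ∖ S
   - Split S into S_0, S_1, S_2 by Lemma 9, and put S_0 in a new layer
   - Put S_1 and S_2 in two new layers, applying Lemma 8 to each component
3. Split the remaining requests into S_0, S_1, S_2 by Lemma 9, and put S_0 in a new layer
4. Put S_1 and S_2 in two new layers, solving each component optimally

To solve a component optimally we try all orders of its requests. For a given order, each request is placed directly above the highest earlier request that conflicts with it, or at 0 if there is none. If the order is that of the heights in an optimal assignment, then by induction no request is placed higher than in that assignment.

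**Lemma 10** *Every round of Step 2 uses height at most 560L, and Step 3 uses height at most 16L. Every component in Step 4 has at most 3ω_r² requests.*

*Proof* After round i all remaining demands exceed L/ω_i, so at most ω_i remaining requests use any edge. The latter bound also holds for i = 0, by assumption.

In round i, therefore, the components of S_1 and S_2 have at most 3ω_{i−1}² requests. Their demands are at most L/λ(3ω_{i−1}²)², so Lemma 8 applies. The round uses height at most 16L + 2·272L = 560L. The other two claims follow from Lemma 9. ∎

*Proof of Theorem 1(a)* There is a constant ω\* such that φ(φ(ω)) ≤ log ω for all ω > ω\*. Let r be the first index with ω_r ≤ ω\*. Then r = O(log\* ω_0). The components in Step 4 have a constant number of requests, each of demand at most L. So Algorithm Peel runs in polynomial time and uses height O(log\* ω_0)·L. Taking ω_0 = n gives the bound in terms of n.

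For the bound in terms of W, let D be the largest demand. Process the requests in order of the depth of their peaks, and put each into the first class whose load stays at most 2D. An earlier request that uses an edge of P_j also uses the edge at the peak of j that leads to it. So a class rejects j only if it has load greater than D on one of the at most two edges of P_j at its peak. Hence at most 2L/D + 1 ≤ 3L/D classes are opened.

Within a class, at most 2W requests use any edge. Algorithm Peel assigns each class in height O(D log\* W), and the total is O(L log\* W).

Finally, let S be an optimal BAP solution. Take an assignment for S of height at most an integer H = O(log\* n). For each integer i, the requests whose intervals lie within [i, i + 1) form a SAP solution. The requests whose intervals contain i in their interior are pairwise non-conflicting, so they also form a SAP solution. Thus 2H SAP solutions cover S, and one of them has weight at least w(S)/(2H). ∎

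*Proof of Theorem 2* Run Peel(J, n, 2). Then ω_2 = O((log log n)²), and a component in Step 4 has at most (3ω_2²)! = n^{o(1)} orders. The running time is therefore polynomial. Each of the two layers of Step 4 has height at most HEIGHT(J). By Lemma 10 the total height is at most 2·HEIGHT(J) + 1136·LOAD(J). ∎

## 5 Storage Allocation in Bounded Degree Trees

In this section we prove Theorem 3. The main step replaces the constant of Lemma 8 by 1 + O(ε) when the maximum degree Δ is fixed. This requires a lower bound that is stronger than the load.

The *type* of a request at a vertex u on its path is the set of one or two edges at u that it uses. There are at most Δ² types at u. A *pattern* is a set of pairwise disjoint types. Let d_{u,τ}(S) be the total demand of the requests of S that have type τ at u. Define FRAC(S) as the least H for which there are numbers y_{u,M} ≥ 0, one for each vertex u and pattern M at u, such that

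Σ_M y_{u,M} ≤ H and Σ_{M∋τ} y_{u,M} ≥ d_{u,τ}(S) for all u and τ. (4)

For fixed Δ this is a linear program of polynomial size. Moreover,

LOAD(S) ≤ FRAC(S) ≤ HEIGHT(S).

The first inequality holds because a pattern uses each edge at most once. For the second, let y_{u,M} be the measure of the heights in an optimal assignment at which the types present at u are exactly those of M.

### 5.1 Algorithm for Very Narrow Instances

Fix ε ∈ (0, 1/4), and assume that n ≥ 2. Let q = ⌈κ log n⌉, where κ is a sufficiently large constant depending on Δ and ε.

**Lemma 11** *If S ⊆ J satisfies FRAC(S) ≤ H and has demands at most εH/q², then an assignment for S of height at most (1 + ε)²H can be computed in polynomial time.*

*Proof* Let s = H/q². Divide S into the groups of Lemma 5. Each group has total demand at most ΔH. Fix a depth-first order of the vertices, and name the ends of each path first and second.

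Sort each group by first ends and cut it into runs of size H/q, called bands. Sort each band by second ends and cut it into runs of size s, called boxes. A group has at most Δq bands, and a band has at most 2q boxes. The requests of a box can be stacked in height (1 + ε)s, and the union of their paths is a subtree.

Call a box through u *regular at u* if its demand is at least s and all its requests pass through u with the same type. The depth-first order can be cut at Δ + 1 or fewer places so that the edges at u used by a path depend only on the pieces containing its ends.

In one group, at most Δ + 1 bands have first ends in more than one piece. In every other band, at most Δ + 1 boxes have second ends in more than one piece, and at most one box has demand below s. So each group has O(Δ²q) irregular boxes through u. By Lemma 5(i), there are O(Δ²q log n) of them in total.

We now color the boxes through u so that boxes sharing an edge at u get different colors. Take a solution of (4), and give each pattern M its own ⌈y_{u,M}/s⌉ colors. There are at most d_{u,τ}(S)/s regular boxes of type τ. They can therefore receive distinct colors from the patterns containing τ. Every irregular box receives a private color. The number of colors is at most q² + O_Δ(q log n), which is at most (1 + ε)q² by the choice of κ.

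We combine these local colorings from the root down, as is usual in path coloring (see, e.g., [12]). When we reach u, the boxes through u that already have a color are those containing the parent edge of u. Their colors are distinct, both in the existing coloring and in the local coloring at u. A permutation of the local colors thus makes the two colorings agree.

Finally, give each color a layer of height (1 + ε)s. ∎

**Lemma 12** *For SAP instances with demands at most δ = ε/(2q²), there is a randomized polynomial time algorithm whose expected weight is at least 1 − 4ε times the optimum.*

*Proof* Maximize Σ_j w(j)x_j over x ∈ [0,1]^J subject to (4) with H = 1, where each demand d_j is replaced by d_jx_j. The value of this linear program is at least the SAP optimum. Put each request j into S independently with probability (1 − 3ε)x_j.

Each d_{u,τ}(S) is a sum of independent terms in [0, δ] and has mean at most 1. By Bernstein's inequality, it exceeds its mean by more than ε/Δ² with probability at most exp(−ε²/(3δΔ⁴)). There are at most 4nΔ² pairs (u, τ). For large κ, the probability of any such deviation is at most ε/n. If one occurs, we return the empty set.

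Otherwise, multiply y by 1 − 3ε and add ε/Δ² for every pattern consisting of a single type. This shows that FRAC(S) ≤ 1 − 2ε. By Lemma 11 we can assign S in height (1 + ε)²(1 − 2ε) ≤ 1.

Every single request is feasible, so w(J) is at most n times the optimum. Failures therefore cost at most ε times the optimum in expectation. ∎

### 5.2 Combining Narrow and Wide Requests

*Proof of Theorem 3* For SAP, split the requests at the threshold δ = ε/(2q²). Apply Lemma 12 to the narrow requests and Lemma 3 to the wide ones, and return the heavier solution. The optimum is at most the sum of the two optima, so the expected ratio is at most 2/(1 − 4ε). Since 1/δ = O(log² n), the running time is quasi-polynomial.

For DSA, let H = FRAC(J). Lemma 11 places the requests of demand at most εH/q² in height (1 + ε)²H ≤ (1 + ε)²·HEIGHT(J).

By Theorem 1(a), the optimal height of the other requests is O(H log\* n). After the requests are pushed down, this height is a sum of demands, and hence of polylogarithmically many demands. For each such candidate sum we scale the instance and use Lemma 3, with unit weights, to test whether all these requests fit. This gives an optimal assignment for them in quasi-polynomial time, and we put it in a second layer. Rescaling ε completes the proof. ∎

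## 6 Hardness for Narrow Instances

In this section we prove Theorem 4. We use the mechanism of Sect. 3 with two classes of requests. The small requests encode a graph, and their placement will leave room for the large ones only if this graph has a good partition.

### 6.1 Gadgets

A *gadget* is a graph with positive edge *masses* m(uu′) and no isolated vertices. Its vertices are partitioned into N ≥ 2 independent sets called *clouds*, and the edges touching each cloud have total mass 1. Let μ(u) be the mass of the edges at u. Then μ is a probability distribution on every cloud. For a function f on the vertices and a cloud C, write μ_C(f) = Σ_{u∈C} μ(u)f(u).

Let 1/η and K be positive integers, and let ρ > 0. A *slot* is an interval [i/K, (i + 1)/K) with i an integer.

- The gadget is **good** if, after the removal of *exceptional* edges of total mass at most η at each cloud, every edge uu′ can be given an interval of length m(uu′) inside one of the first K slots, subject to two conditions. Edges touching a common cloud get disjoint intervals, and the edges at any one vertex use at most ρK slots.

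- The gadget is **bad** if every function f with values in [0, 1] and with μ_C(f) ≤ ρ/η² for all clouds C satisfies

  Σ_{uu′} m(uu′)f(u)f(u′) ≤ Nη²/K. (5)

The following lemma is proved in the Appendix.

**Lemma 13** *For every η there are arbitrarily large constants K, each with a constant ρ, for which it is NP-hard to distinguish good gadgets from bad ones. Under the Small-Set Expansion Hypothesis this holds for gadgets with N = 2.*

### 6.2 The Reduction

Let Z = ⌈η/ρ⌉. The tree has distinguished vertices, called *nodes*, on levels 1, …, Z + 1. There is one node on level 1. Every node has a parent edge, called its *stem*.

A node v on a level t ≤ Z has one child for each cloud C. This child is the root of a binary tree whose leaves are the vertices of C. From the leaf u hangs the stem of a node vu on level t + 1. The nodes on level Z + 1 have no children. The maximum degree is N + 1.

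We define a random walk on the nodes. From v it chooses a uniformly random cloud, then a vertex u of this cloud according to μ, and moves to vu. Let π(ℓ | v) be the probability that the walk from v ends at the node ℓ on level Z + 1.

Each node v on a level t ≤ Z has two kinds of requests.

- It has K *thick* requests of demand 1/K, whose path is the stem of v.
- For every gadget edge uu′, and all nodes ℓ and ℓ′ on level Z + 1 in the subtrees of vu and vu′, it has a *thin* request from ℓ to ℓ′ of demand m(uu′)·π(ℓ | vu)·π(ℓ′ | vu′).

Let n_0 ≥ K be the number of requests so far. We split every thin request into n_0 equal copies. Now there are at most n_0² requests, the thin demands are at most 1/n_0, and all demands are at most 1/K. The thin requests of v that enter a given cloud have total demand 1. For constant K and Z the construction takes polynomial time.

Let v_1, …, v_{Z+1} be the walk from the top node, and let C_t be the cloud chosen at v_t. For t ≤ Z, we say that the walk *sees* the thick requests of v_t and the thin requests of v_t that enter C_t. The weight of a request is its demand times the probability that it is seen. Thus w(J) = 2Z.

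**Lemma 14** *If the gadget is good and K is sufficiently large in terms of η, then HEIGHT(J) ≤ 1 + 545η.*

*Proof* First consider the thin requests that come from exceptional edges. Take a tree edge lying between a node v and the nodes on the next level. The exceptional requests of v put load at most η on it. Those of the node i levels above v put load at most 2^{−i}η on it, because each cloud is chosen with probability at most 1/2. So the exceptional requests have load at most 2η. For large K we have 1/n_0 ≤ 2η/λ(n_0²)², and Lemma 8 places them in a layer of height 544η.

We place the other requests in K + ⌊ηK⌋ slots, treating the nodes from the top down. Consider a node v and a node v′ above it. The requests of v′ that use the stem of v come from gadget edges at a single vertex, so they occupy at most ρK slots. In total, at most (Z − 1)ρK < ηK slots are occupied on the stem of v.

Choose K unoccupied slots. Put one thick request of v in each. Also copy the good assignment of the gadget into these slots, and stack the thin requests of v that come from uu′ in the interval of uu′.

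The thin requests of v do not use its stem, so they do not conflict with its thick requests. Two of them conflict only if they enter a common cloud. Every earlier request that conflicts with a request of v uses the stem of v. The assignment is therefore feasible. ∎

**Lemma 15** *If the gadget is bad and S has an assignment of height at most H ≤ 2, then w(S) ≤ (H + 10η)Z.*

*Proof* Let A_t and B_t be the unions of the intervals of the thin and the thick requests of S that are seen at v_t. Then w(S) = Σ_t E[|A_t| + |B_t|].

Divide [0, 2) into cells of length η/K. A cell is *old* at v_t if it meets the interval of a thin request of S that uses the stem of v_t. Let O_t be the union of the old cells. No thick request of v_t contains an old cell, so |B_t ∩ O_t| ≤ 2η. Hence

|A_t| + |B_t| ≤ H + 2η + |A_t ∖ O_t|. (6)

Fix a cell σ, and condition on v_t = v. Let R be the set of thin requests of v in S whose intervals meet σ. Let f(u) be the probability that the walk from vu ends at an end of a request of R. The requests of R that come from a gadget edge uu′ have total demand at most m(uu′)f(u)f(u′). The probability that the walk from v ends at an end of a request of R is

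p_t = (1/N) Σ_C μ_C(f).

Call a cloud C *heavy* if μ_C(f) > ρ/η². There are at most Np_tη²/ρ ≤ Np_tηZ heavy clouds. The requests entering one cloud have disjoint intervals, so they contribute at most |σ| to Σ_{j∈R} |I_j ∩ σ|.

Now set f to zero on the heavy clouds and apply (5). The requests of R that enter no heavy cloud have total demand at most Nη²/K = Nη|σ|. Every thin request of v is seen with conditional probability 2/N. Therefore

E[ |A_t ∩ σ| | v_t ] = (2/N) Σ_{j∈R} |I_j ∩ σ| ≤ 2η|σ|(p_tZ + 1). (7)

If the walk ends at an end of a request of R, then σ is old at all later nodes. As in Lemma 6, we obtain disjoint events for different t, and so

Σ_t E[ p_t · 1{σ is not old at v_t} ] ≤ 1.

Whether σ is old at v_t is determined by v_t. Thus (7) gives Σ_t E|(A_t ∖ O_t) ∩ σ| ≤ 4ηZ|σ|. Summing over all cells gives Σ_t E|A_t ∖ O_t| ≤ 8ηZ. The lemma now follows from (6). ∎

*Proof of Theorem 4* Choose η so small that H_0 = 1 + 545η ≤ 2. Use Lemma 13 with K ≥ 1/δ, and with K large enough for Lemma 14.

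A good gadget gives HEIGHT(J) ≤ H_0. A bad gadget gives HEIGHT(J) ≥ 2 − 10η, by Lemma 15 with S = J. Since LOAD(J) ≥ 1, all demands are at most δ·LOAD(J).

For SAP, divide all demands by H_0. The optimum is 2Z for a good gadget, and at most (H_0 + 10η)Z for a bad one.

Both ratios tend to 2 as η tends to 0. When N = 2, the tree has maximum degree 3. ∎

### 6.3 Tightness of the Bound on the Demands

The same construction shows that the factor log² n in Lemma 11 has the right order.

**Lemma 16** *For every fixed ε > 0 there are arbitrarily large instances in trees of maximum degree 3 with demands O(FRAC(J)/log² n) and HEIGHT(J) ≥ (2 − ε)·FRAC(J).*

*Proof* Take the complete bipartite gadget with two clouds of 1/η vertices each, and with all masses equal to η². Let Z be a multiple of 1/η², and put ρ = η/Z and K = η⁴Z². The left side of (5) is the product of the two values μ_C(f). It is therefore at most ρ²/η⁴ = η²/K, so the gadget is bad. By Lemma 15, HEIGHT(J) ≥ 2 − 10η.

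The thin requests put load at most 2η on every stem. At a node, its own thick requests and its own thin requests form two disjoint types of demand 1 each, and the other requests through it have total demand at most 2η. The requests through any other vertex have total demand at most 1 + 2η. Hence 1 ≤ FRAC(J) ≤ 1 + 2η.

Finally, log n = O(Z) for fixed η, and all demands are at most 1/K = O(1/Z²). Taking η small completes the proof. ∎

## Appendix: Construction of the Gadgets

We prove the two parts of Lemma 13 separately.

**Many clouds.** We use two known results.

- For some constant c > 0, it is NP-hard to distinguish 5-regular graphs G that are 3-colorable from those in which every 3-coloring leaves at least a c fraction of the edges monochromatic [8].
- If a two-prover game has value less than 1, then the value of its r-fold parallel repetition tends to 0, at a rate depending only on the distance of the value from 1 and on the number of answers [19].

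Our use of a symmetric family of winning strategies follows [8, 9].

Given G, define the following game. The questions are the pairs (x, i) ∈ V(G) × ℤ_3. Two questions are *adjacent* if they have the form (x, i), (y, i) with xy an edge of G, or the form (x, i), (x, i′) with i ≠ i′. Each question has 7 neighbors. The provers receive a uniformly random ordered pair of adjacent questions, and each answers with an element of ℤ_3 × ℤ_3. They win if their answers differ in exactly the coordinate in which their questions differ. Every pair of questions has 18 winning pairs of answers.

Suppose that χ: V(G) → ℤ_3 is a proper coloring. Consider the 18 strategies, used by both provers,

(x, i) ↦ (sχ(x) + a, si + b), where s = ±1 and a, b ∈ ℤ_3.

They always win. For every pair of adjacent questions, they produce each of the 18 winning pairs exactly once. Each answer to a given question is produced by exactly two of them.

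Suppose instead that every coloring of G leaves a c fraction of the edges monochromatic. Let α and β be the first coordinates of the two provers' strategies. For an edge xy, consider the question pairs

((x,0),(y,0)), ((y,1),(y,0)), ((y,1),(y,2)), ((y,0),(y,2)).

If the provers win on all four, then α(x,0) ≠ β(y,0) = α(y,1) = β(y,2) = α(y,0). So each monochromatic edge of the coloring α(·,0) gives a lost pair, and each pair arises from at most five edges. There are 21|V(G)| question pairs and 5|V(G)|/2 edges. The value of the game is therefore at most 1 − c/42. Choose a constant r so large that in this case the r-fold repetition has value at most η⁶.

The gadget has one cloud for each prover and each question of the repeated game. Its vertices are the 9^r possible answers. For every question pair and every winning pair of answers there is an edge of mass 126^{−r}. Each cloud is touched by 7^r·18^r = 126^r edges, and μ(u) = 9^{−r} for every vertex u. Put K = 18^r and ρ = 9^{−r}.

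If G is 3-colorable, associate the K slots with the K products of the strategies above. Put each edge in the slot of the unique product that produces both its ends. The edges in one slot form a 7^r-regular bipartite graph on the clouds. By Kőnig's theorem they split into 7^r matchings, so they fit in height 7^r·126^{−r} = 1/K. The edges at one vertex use 2^r = ρK slots. The gadget is thus good, with no exceptional edges.

In the other case, let f satisfy μ_C(f) ≤ ρ/η² for all C. This means that Σ_{u∈C} η²f(u) ≤ 1. Let the provers independently give each answer u with probability at least η²f(u). There are 7^r·N/2 question pairs, and the value is at most η⁶. Hence

η⁴ Σ_{uu′} f(u)f(u′) ≤ η⁶·7^r·N/2.

Multiplying by 126^{−r}/η⁴ gives (5), so the gadget is bad.

**Two clouds.** Describe a weighted graph by a symmetric probability distribution m on V × V with marginal μ. Let Γ_a(x) be the probability that two standard Gaussians with correlation a both exceed the threshold that each of them exceeds with probability x. The function Γ_a is increasing, and for fixed a < 1 we have Γ_a(x)/x → 0 as x → 0.

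Raghavendra, Steurer and Tulsiani [18, Theorem 3.5] proved the following under the Small-Set Expansion Hypothesis (see also [21] for this form). For every sufficiently small ξ > 0, every integer K and every γ > 0, it is NP-hard to distinguish between two cases:

- *Yes:* V can be partitioned into K sets of measure 1/K, so that the pairs with ends in different sets have total mass at most 2ξ.
- *No:* every U ⊆ V satisfies m(U × U) ≤ Γ_{1−ξ/2}(μ(U)) + γ.

Fix such a ξ ≤ η/2. Choose K large and then γ small, so that

Γ_{1−ξ/2}(4/(η⁶K)) + γ ≤ η²/K.

Put ρ = 1/K. The gadget has two copies of V as its clouds, with an edge of mass m(x, y) from x in the first copy to y in the second. Edges and vertices of mass zero are omitted.

In the Yes case, declare the edges between different sets exceptional. Stack the edges within the ith set in the ith slot. Their mass is at most 1/K, and the edges at each vertex use at most one slot. So the gadget is good.

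In the No case, let f_1 and f_2 be the restrictions of f to the two clouds, each with mean at most 1/(η²K). Put θ = η⁴/2, and let U be the set of x with f_1(x) ≥ θ or f_2(x) ≥ θ. By Markov's inequality, μ(U) ≤ 4/(η⁶K). If (x, y) ∉ U × U, then f_1(x)f_2(y) ≤ θ(f_1(x) + f_2(y)). Hence

Σ_{x,y} m(x, y)f_1(x)f_2(y) ≤ m(U × U) + 2θ/(η²K) ≤ 2η²/K.

This is (5) with N = 2, so the gadget is bad. ∎

## References

1. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM 41(1), 153–180 (1994)
2. Bar-Yehuda, R., Beder, M., Cohen, Y., Rawitz, D.: Resource allocation in bounded degree trees. Algorithmica 54(1), 89–106 (2009)
3. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. 3(1), 1–8 (1981)
4. Bender, M.A., Conway, A., Farach-Colton, M., Komlós, H., Kuszmaul, W., Wein, N.: Tight bounds for memory allocation with and without request fragmentation. arXiv:2608.28462 (2026)
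5. Bermond, J.-C., Moataz, F.Z.: On spectrum assignment in elastic optical tree-networks. Discrete Appl. Math. 257, 40–52 (2019)
6. Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N., Thorup, M.: OPT versus LOAD in dynamic storage allocation. SIAM J. Comput. 33(3), 632–646 (2004)
7. Coffman, E.G., Garey, M.R., Johnson, D.S., LaPaugh, A.S.: Scheduling file transfers. SIAM J. Comput. 14(3), 744–780 (1985)
8. Feige, U., Halldórsson, M.M., Kortsarz, G., Srinivasan, A.: Approximating the domatic number. SIAM J. Comput. 32(1), 172–195 (2002)
9. Feige, U., Kilian, J.: Zero knowledge and the chromatic number. J. Comput. Syst. Sci. 57(2), 187–199 (1998)
10. Gergov, J.: Algorithms for compile-time memory optimization. In: 10th Annual Symposium on Discrete Algorithms, pp. 907–908 (1999)
11. Grandoni, F., Mömke, T., Wiese, A.: A PTAS for unsplittable flow on a path. In: 54th Annual ACM Symposium on Theory of Computing (2022)
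12. Kumar, S.R., Panigrahy, R., Russell, A., Sundaram, R.: A note on optical routing on trees. Inf. Process. Lett. 62(6), 295–300 (1997)
13. Lewin-Eytan, L., Naor, J., Orda, A.: Admission control in networks with advance reservations. Algorithmica 40(4) (2004)
14. Luby, M.G., Naor, J., Orda, A.: Tight bounds for dynamic storage allocation. SIAM J. Discrete Math. 9(1), 155–166 (1996)
15. Mömke, T., Wiese, A.: Breaking the barrier of 2 for the storage allocation problem. In: 47th International Colloquium on Automata, Languages and Programming (2020). arXiv:1911.10871
16. Pemmaraju, S.V., Penumatcha, S., Raman, R.: Approximating interval coloring and max-coloring in chordal graphs. ACM J. Exp. Algorithmics 10 (2005)
17. Raghavendra, P., Steurer, D.: Graph expansion and the unique games conjecture. In: 42nd Annual ACM Symposium on Theory of Computing (2010)
18. Raghavendra, P., Steurer, D., Tulsiani, M.: Reductions between expansion problems. In: 27th IEEE Conference on Computational Complexity (2012). arXiv:1011.2586
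19. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3), 763–803 (1998)
20. Robson, J.M.: An estimate of the store size necessary for dynamic storage allocation. J. ACM 18(3), 416–423 (1971)
21. Wu, Y., Austrin, P., Pitassi, T., Liu, D.: Inapproximability of treewidth, one-shot pebbling, and related layout problems. J. Artif. Intell. Res. 49, 569–600 (2014)
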